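# On the number of rounds of deterministic dual decomposition at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a sum of $n$ strongly convex functions, each in its own $d$ variables, plus a known convex coupling term. In one round, every block receives its own price vector and returns its optimal response and value. The coordinator's computations are not counted. We give a deterministic method that reaches relative primal accuracy $\varepsilon$ in $O((d^{5/4}\sqrt n+d^2)\ln^7(2nd/\varepsilon))$ rounds. Conversely, if $n$ is at most a fixed power of $d$ and $\varepsilon$ is polynomially small, every deterministic method needs $\min\{nd,\,d^{5/4}\sqrt n\}$ rounds, up to logarithmic factors. In that setting the complexity is therefore $nd$ for $n\le\sqrt d$ and $d^{5/4}\sqrt n$ for $n\ge d^{3/2}$, up to logarithmic factors.

*Keywords:* Dual-based methods, Decomposition, Oracle complexity, Convex optimization

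## 1. Introduction

This paper concerns the number of price rounds that a dual method needs to minimize a block separable, strongly convex function plus a convex coupling term. Beck and Teboulle [3] showed that their fast dual proximal gradient method (FDPG) reaches primal accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations. They stressed that, like the scheme of Tseng [14] which it accelerates, it splits into independent subproblems when the objective is separable. Their bound, however, gains nothing from separability, and it is weak when $\varepsilon$ is very small. We ask how many rounds are needed at high accuracy when there are $n$ blocks of $d$ variables each.

Coordination by prices goes back at least to Dantzig and Wolfe [5], and bounds on the number of rounds that are polynomial in $1/\varepsilon$ appear in [8]. At high accuracy, a cutting plane method that ignores the blocks needs about $nd$ rounds [11]. For a closely related model, Dong, Jiang, Lee, Padmanabhan and Ye [7] showed that $O(nd\ln(nd/\varepsilon))$ calls to individual blocks suffice in total, but these calls are sequential. Interior point methods [12] take about $\sqrt{nd}$ iterations, but each iteration needs barrier derivatives, which are expensive to extract from the blocks; see [7]. The lower bounds for parallel and distributed optimization in [1,4,6] use functions whose dimension exceeds the number of rounds, which is the opposite of our situation.

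We give a deterministic method that needs about $d^{5/4}\sqrt n+d^2$ rounds, allowing block-specific prices and unrestricted computation by the coordinator. We also prove that, for $n$ polynomial in $d$ and polynomially small $\varepsilon$, every deterministic method needs about $\min\{nd,d^{5/4}\sqrt n\}$ rounds. In this setting, decomposition into at most $\sqrt d$ blocks saves essentially no rounds, and from $d^{3/2}$ blocks on, the exponents $5/4$ and $1/2$ are exact. A gap remains between these two ranges.

The method keeps inner and outer models of each block, as in [7], and measures them by inscribed ellipsoids, as in [13]. Its new ingredient is a concave potential that combines these volumes with $\ell_1$-type norms certified by the blocks. The lower bound uses a resisting oracle [11], local smoothing [9], and a shielding device inspired by the wall function of [4]. We combine these with a hierarchical addressing scheme that chains many blocks together.

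**Outline.** Section 2 gives the model and the main theorem. The method is built in Section 3 and analyzed in Section 4, and Section 5 proves the lower bound. Norms are Euclidean, $\mathbb B$ is the unit ball, and $K^*=\{q:\langle q,z\rangle\ge0\ \forall z\in K\}$ for a cone $K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. The optimization model and examples

Consider the problem

$$\text{(P)}\qquad \min\ \sum_{j=1}^n f_j(x_j)+g(\mathcal Ax),$$

where each $f_j:\mathbb R^d\to(-\infty,\infty]$ is proper, closed and $\sigma$-strongly convex, $g$ is proper, closed and convex, and $\mathcal A\neq0$ is linear. Put $\varphi_j=f_j^*$ and $\varphi(p)=\sum_j\varphi_j(p_j)$. The dual problem is

$$\text{(D)}\qquad \min\ F(y)\equiv\varphi(\mathcal A^Ty)+g^*(-y).$$

We assume that strong duality holds and that (D) has a solution $y^*$ with $\|y^*\|\le R$. The solution of (P) is then $x^*=\nabla\varphi(\mathcal A^Ty^*)$, and by [3, proof of Theorem 4.1],

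$$\frac\sigma2\|\nabla\varphi(\mathcal A^Ty)-x^*\|^2\le F(y)-F(y^*).\tag{2.1}$$

**Example 2.1** (*Resource allocation*). Agent $j$ chooses a bundle $x_j$ and has a private, strongly concave utility $-f_j$. The function $g$ is the indicator of the public capacity constraints.

**Example 2.2** (*Projection onto an intersection*). To project a point $b$ onto the intersection of a known convex set with $C_1\times\dots\times C_n$, let $f_j$ be $\frac12\|x_j-b_j\|^2$ plus the indicator of $C_j$. Evaluating $\nabla\varphi_j$ means projecting onto $C_j$.

A *method* knows $g,\mathcal A,\sigma,R$ and may perform arbitrary computations. In one *round* it chooses any prices $p_1,\dots,p_n\in\mathbb R^d$, and for every $j$ it learns $\varphi_j(p_j)$ and

$$\nabla\varphi_j(p_j)=\operatorname*{argmax}_x\{\langle p_j,x\rangle-f_j(x)\}.$$

Let $\mathcal N(n,d,\varepsilon)$ be the least number of rounds in which a deterministic method finds, on every instance, a point $\hat x$ with

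$$\|\hat x-x^*\|\le\varepsilon\|\mathcal A\|R/\sigma.$$

The FDPG rate [3, Theorem 4.1] gives $\mathcal N=O(1/\varepsilon)$. Our main result is the following.

**Theorem 2.1.** *Let $\varepsilon\in(0,1/2]$ and $\mathcal L=\ln(2nd/\varepsilon)$.*

*(a) For all $n,d\ge1$,*

$$\mathcal N(n,d,\varepsilon)\le C\min\big\{nd\,\mathcal L^2,\ (d^{5/4}\sqrt n+d^2)\,\mathcal L^7\big\}.$$

*(b) For every integer $L\ge1$ there are $c_L,d_L>0$ such that, if $d\ge d_L$, $n\le d^{L/2}$ and $\varepsilon\le10^{-6}n^{-3}d^{-2}$, then*

$$\mathcal N(n,d,\varepsilon)\ge c_L\min\Big\{nd,\ \frac{d^{5/4}\sqrt n}{(\ln d)^{(L+1)/2}}\Big\}.$$

The first bound in (a) is classical and is included for comparison.

## 3. A dual-based decomposition method

### 3.1. The dual problem and its conic form

We reduce (D) to the following feasibility problem.

**Problem (F).** There are unknown closed convex cones $K_1,\dots,K_n\subset\mathbb R^m$. We know

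- a number $\delta\in(0,1/(nm)]$;
- a unit vector $o$ with $o+\delta\mathbb B\subset K_j\cap K_j^*$ for all $j$;
- a compact convex set $Z\subset(\mathbb R^m)^n$ on which $\|z_j\|\le1/\delta$.

In a round, one point $z_j$ is submitted to each block. It is *accepted* if $z_j\in K_j$. Otherwise it is *rejected* with a cut $a\in K_j^*$ satisfying $\langle a,z_j\rangle<0$. Call $z$ *deep* if $z_j+\delta\mathbb B\subset K_j$ for all $j$. We must find a point of $Z\cap\prod_jK_j$, or correctly declare that $Z$ has no deep point.

**Lemma 3.1.** *Accuracy $\varepsilon$ in* (P) *can be reached with two rounds and $O(\mathcal L)$ instances of* (F)*, where $m=d+2$ and $\delta=c\varepsilon^2/(nm)$.*

**Proof.** By scaling, assume $\sigma=\|\mathcal A\|=R=1$. Use one round at price zero, and put $\psi_j(p)=\varphi_j(p)-\varphi_j(0)-\langle\nabla\varphi_j(0),p\rangle$. Then $0\le\psi_j(p)\le\|p\|^2/2$. After adding a constant to $F$, we have

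$$F(y)=\sum_j\psi_j((\mathcal A^Ty)_j)+H(y),$$

where $H$ is known, closed and convex, with $\min_{\mathbb B}H=0$. Hence $F^*=F(y^*)\ge0$, and $F\le1/2$ at a minimizer of $H$ on $\mathbb B$.

Let $K_j$ be the cone generated by $\{(1,p,s):\|p\|\le2,\ \psi_j(p)-2\le s\le2\}$, and let $o=(1,0,0)$. Then $o+\frac1{10}\mathbb B\subset K_j\cap K_j^*$. A point $(t,p,s)$ violating $\|p\|\le2t$ or $|s|\le2t$ is rejected without a query. For any other nonzero point, the price $p/t$ decides membership, and the tangent to $\psi_j$ supplies a cut when needed. Set

$$Z_\gamma=\Big\{\big(1,(\mathcal A^Ty)_j,s_j-2\big)_{j}:\ y\in\mathbb B,\ 0\le s_j\le1,\ \sum_js_j+H(y)\le\gamma\Big\}.$$

A point of $Z_\gamma\cap\prod_jK_j$ yields $y$ with $F(y)\le\gamma$. If $\gamma\ge F^*+\varepsilon^2/4$, then $y^*$ and $s_j=\psi_j((\mathcal A^Ty^*)_j)+\varepsilon^2/(4n)$ give a deep point. Bisection on $\gamma\in[0,1/2]$ therefore produces $y$ with $F(y)\le F^*+\varepsilon^2/2$. One last round and (2.1) complete the proof. □

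**Remark 3.1.** The center of gravity method, run in the affine hull of $Z$, solves (F) in $O(nm\ln(1/\delta))$ rounds. Indeed, if $z\in Z$ is deep, no point of $z+\frac{\delta^2}2(Z-z)$ is ever cut off. This gives the first bound in Theorem 2.1(a).

We may decrease $\delta$ in (F), so from now on we assume it is below a suitable absolute constant. Put $\eta=1/\ln(1/\delta)\le1/4$.

### 3.2. Inscribed ellipsoids and frames

Let $O\subset\mathbb R^m$ be a pointed closed convex cone. For $z\in\operatorname{int}O$, define

$$v_O(z)=\max\{(\det S)^{1/m}:\ S\succeq0,\ z+S\mathbb B\subset O\},$$

and let $E_O(z)=S\mathbb B$ be the optimal ellipsoid. The function $v_O$ is positively homogeneous, and it is concave because $\det^{1/m}$ is. A *tangent* at $\bar z$ is a linear function $\nu$ with $\nu(\bar z)=1$ and $v_O\le v_O(\bar z)\,\nu$.

The next lemma is a stability form of the volume reduction property in [13]. Let $c_0=1/200$.

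**Lemma 3.2.** *Let $\nu$ be a tangent at $\bar z$, let $E=E_O(\bar z)$, and let $O^+\subset O$ be a closed convex cone. If $v_{O^+}(z)\ge(1-c_0/m)\,v_O(\bar z)\nu(z)$ for some $z\in\operatorname{int}O^+$, then*

$$z/\nu(z)\in\bar z+E,\qquad \bar z+\tfrac12E\subset O^+.$$

**Proof.** Choose coordinates in which $E=\mathbb B$, and scale $z$ so that $\nu(z)=1$. Then $z+S\mathbb B\subset O^+$ for some $S\succ0$ with $\det S\ge1-c_0$. Put $h=z-\bar z$ and $z'=(z+\bar z)/2$, so that $v_O(z')\le1$.

Since $z'+\frac12(\mathrm{Id}+S)\mathbb B\subset O$, the eigenvalues of $S$ satisfy $\prod_i(1+s_i)^2/(4s_i)\le1/(1-c_0)$. Every factor is at least one, and hence every $s_i$ lies in $[3/4,5/4]$.

For a vector $\xi$, put $A=\|\xi\|$, $A'=\|S\xi\|$ and $t=\langle\xi,h\rangle$. The support function of $O-z'$ at $\xi$ is at least

$$\max\{A-t/2,\ A'+t/2\}=\tfrac12\big(A+A'+|t+A'-A|\big).$$

The square of this number is at least

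$$AA'+\tfrac14\big[(A-A')^2+(t+A'-A)^2\big]\ge\langle\xi,S\xi\rangle+t^2/8.$$

Thus $z'+(S+hh^T/8)^{1/2}\mathbb B\subset O$, which forces $\det S\cdot(1+h^TS^{-1}h/8)\le1$. It follows that $\|h\|\le1/4$, and both claims follow. □

**Lemma 3.3.** *For $\bar z\in\operatorname{int}O$ there are at most $4m$ pairs $a_k\in O^*\setminus\{0\}$, $u_k\in E_O(\bar z)$ such that*

$$u=\sum_k\langle a_k,u\rangle u_k\ \text{ for all }u,\qquad m\le\sum_k\langle a_k,\bar z\rangle\le9m.$$

**Proof.** Assume again that $E_O(\bar z)=\mathbb B$. This is the largest ellipsoid in the symmetric body $\{u:\bar z\pm u\in O\}$. By John's theorem [10], the identity is a positive combination of matrices $b_kb_k^T$, where the $b_k$ are unit contact points. Supporting hyperplanes of $O$ pass through the origin, so after changing signs we have $b_k\in O^*$ and $\langle b_k,\bar z\rangle=1$.

By [2], any such decomposition of the identity can be reweighted, with at most $4m$ nonzero weights $w_k>0$, so that $M=\sum_kw_kb_kb_k^T$ satisfies $\mathrm{Id}\preceq M\preceq9\,\mathrm{Id}$. Take $a_k=w_kb_k$ and $u_k=M^{-1}b_k$. □

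We omit the block index when discussing a single block. Each block keeps closed convex cones $I\subset K\subset O$, initially $I=\operatorname{cone}(o+\delta\mathbb B)$ and $O=I^*$. Accepted points are added to the generators of $I$, and cuts are added to the constraints of $O$.

Each block also keeps a finite list of frames. A *frame* consists of a point $e\in I$ and at most $4m$ nonzero vectors $a_k\in O^*$ such that, with $N(u)=\sum_k|\langle a_k,u\rangle|$,

$$|\langle q,u\rangle|\le\langle q,e\rangle N(u)\qquad\text{for all }q\in I^*,\ u\in\mathbb R^m.\tag{3.1}$$

A frame remains a frame when $I$ grows and $O$ shrinks. The initial frame has $e=o/\delta^2$ and the $2m$ vectors $o\pm\delta\,\mathbf e_k$, where the $\mathbf e_k$ are the coordinate vectors. It satisfies (3.1) because $\langle q,o\rangle\ge\delta\|q\|$ and $N(u)\ge\delta\|u\|$.

A *survey* at $\bar z$ submits the points $\bar z\pm u_k/2$ from Lemma 3.3. If all are accepted, then $|\langle q,u_k\rangle|\le2\langle q,\bar z\rangle$ on the updated $I^*$. In that case $e=2\bar z$ and the $a_k$ form a frame, which is added to the list.

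### 3.3. The algorithm

The potential of a block is

$$\Gamma(z,q)=\min_{\text{frames}}\Big[\Big(\sum_k\langle a_k,z\rangle^{1-\eta}\Big)\,\langle q,e\rangle^{1-3\eta}\,v_O(z)^\eta\,v_{I^*}(q)^\eta\Big]^{1/2}.$$

It is concave, being a minimum of geometric means of concave functions. Let $W$ be the compact convex set of pairs $(z,q)$ such that, for all $j$,

$$z\in Z,\quad z_j+\delta\mathbb B\subset O_j,\qquad \|q\|\le2,\quad q_j+\delta^{10}\mathbb B\subset I_j^*,\quad\max_{z'\in Z}\langle q,z'\rangle\le\delta^7.$$

Here $z$ is a candidate deep point, and $q$ is a candidate approximate certificate of infeasibility. Define

$$\Phi=\max_{(z,q)\in W}\sum_j\Gamma_j(z_j,q_j).$$

New information can only shrink $W$ and decrease the $\Gamma_j$.

Let $(\bar z,\bar q)$ be a maximizer, and put $\bar\Gamma_j=\Gamma_j(\bar z_j,\bar q_j)$. We apply the optimality condition, together with the usual supergradient rules for minima and compositions. In each block this supplies a probability distribution on the frames attaining the minimum, a tangent $\nu$ of $v_O$ at $\bar z$, and a tangent $\nu'$ of $v_{I^*}$ at $\bar q$.

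To state the condition, draw a frame from that distribution, and then an index $k$ with probability $\omega_k\propto\langle a_k,\bar z\rangle^{1-\eta}$. Put

$$\alpha=\frac{\langle a_k,z\rangle}{\langle a_k,\bar z\rangle},\qquad\beta=\frac{\langle q,e\rangle}{\langle\bar q,e\rangle},$$

$$T(z,q)=\bar\Gamma\Big[\frac{1-\eta}2\,\mathbb E\alpha+\frac{1-3\eta}2\,\mathbb E\beta+\frac\eta2\big(\nu(z)+\nu'(q)\big)+\eta\Big].\tag{3.2}$$

The affine function $T$ supports $\Gamma$ at $(\bar z,\bar q)$, and the optimality condition reads

$$\sum_jT_j(z_j,q_j)\le\Phi\qquad\text{for all }(z,q)\in W.\tag{3.3}$$

Define also $\bar e=\mathbb E[e/\langle\bar q,e\rangle]$ and $\bar N(u)=\mathbb E[\langle\bar q,e\rangle N(u)]$. Taking square roots in (3.1), averaging, and applying the Cauchy–Schwarz inequality gives

$$|\langle q,u\rangle|\le\langle q,\bar e\rangle\bar N(u)\qquad\text{for all }q\in I^*,\ u\in\mathbb R^m.\tag{3.4}$$

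Call a block *stale* if $\langle\bar q,\bar z\rangle<c_1\eta^2\bar\Gamma^2/m$, where the absolute constant $c_1>0$ is fixed in Lemma 4.3.

> **The Frame Method**
>
> Repeat the following steps, updating the cones and frames at the end of each iteration.
>
> **Step 1.** If $Z$ meets $\prod_jI_j$, return a common point. If no $z\in Z$ satisfies $z_j+\delta\mathbb B\subset O_j$ for all $j$, declare that there is no deep point.
>
> **Step 2.** Compute $(\bar z,\bar q)$ and the data in (3.2)–(3.4).
>
> **Step 3.** In every block, submit $\bar z$ and the points $\bar z+2^{-i}\bar N(\bar z)\bar e$ for $0\le i\le\lceil\log_2m\rceil$.
>
> **Step 4.** If $\sum_{j\text{ stale}}\bar\Gamma_j\ge\Phi/2$, perform a survey at $\bar z_j$ in every block $j$.

An iteration takes $O(m)$ rounds with a survey, and $O(1/\eta)$ rounds without one.

## 4. Rate of convergence analysis

We first bound the range of the potential.

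**Lemma 4.1.** *For $(z,q)\in W$, every block satisfies*

$$c\min_{\rm frames}N(z)\langle q,e\rangle\le\Gamma(z,q)^2\le C\min_{\rm frames}N(z)\langle q,e\rangle.\tag{4.1}$$

*Every frame attaining the minimum in $\bar\Gamma$ satisfies*

$$\langle a_k,\bar z\rangle\langle\bar q,e\rangle\le C\omega_k\bar\Gamma^2.\tag{4.2}$$

*Whenever Step 2 is reached, $W\ne\emptyset$ and $c\sqrt\delta\le\Phi\le\delta^{-C}$.*

**Proof.** On $W$ we have, in each block, $\delta\le\|z\|\le1/\delta$ and

$$\delta\|a\|\le\langle a,z\rangle\le\|a\|/\delta\quad(a\in O^*),\qquad\delta^{10}\|e\|\le\langle q,e\rangle\le2\|e\|\quad(e\in I).$$

Together with Lemma 3.3, this shows that $\|e\|$ and $\sum_k\|a_k\|$ lie in $[\delta^C,\delta^{-C}]$ for every stored frame. Hence so do $N(z)$ and $\langle q,e\rangle$. The same holds for $v_O(z)$ and $v_{I^*}(q)$: the balls in the definition of $W$ give the lower bounds, and $z\pm u\in(o+\delta\mathbb B)^*$ implies $\|u\|\le\|z\|/\delta$.

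The $\eta$-th powers of all these numbers therefore lie between absolute constants. Now (4.1) and (4.2) follow from $\langle a_k,z\rangle\le N(z)$ and

$$N(z)^{1-\eta}\le\sum_k\langle a_k,z\rangle^{1-\eta}\le(4m)^\eta N(z)^{1-\eta}.$$

The upper bound on $\Phi$ follows as well.

If Step 2 is reached, separation gives a unit vector $q^0\in\prod_jI_j^*$ with $\langle q^0,\cdot\rangle\le0$ on $Z$. Then $q=q^0+\delta^9(o,\dots,o)$ has $\|q\|\ge1/2$, and $(z,q)\in W$ for some $z$. For unit $u$ we have $N(\delta u)\le N(z_j)$, so (3.1) gives $N(z_j)\langle q_j,e\rangle\ge\delta\|q_j\|$. Hence $\Phi\ge c\sum_j\sqrt{\delta\|q_j\|}\ge c\sqrt\delta$. □

Consider now two consecutive iterations that reach Step 2. Barred quantities belong to the first. The superscript $+$ refers to the second, whose maximizer we denote by $(z,q)$. In each block, put

$$\Gamma^+=\Gamma^+(z,q),\quad T=T(z,q),\quad G=T-\Gamma^+,\quad X=\mathbb E(\sqrt\alpha-1)^2+\mathbb E(\sqrt\beta-1)^2.$$

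We call $G$ the *gain* of the block in the first iteration. By (3.2) and (3.3),

$$T\ge\eta\bar\Gamma,\qquad\sum_jG_j\le\Phi-\Phi^+.\tag{4.3}$$

Define $\theta,\theta'\in(0,1]$ by

$$v_{O^+}(z)=\theta\,v_O(\bar z)\nu(z),\qquad v_{(I^+)^*}(q)=\theta'\,v_{I^*}(\bar q)\nu'(q).$$

**Lemma 4.2.** *We have $G\ge\eta\bar\Gamma X/2$ and $G\ge\big(1-(\theta\theta')^{\eta/2}\big)T$.*

**Proof.** Write $\nu=\nu(z)$ and $\nu'=\nu'(q)$. Bound $\Gamma^+$ by its average over the old frames and use $\sqrt{ab}\le(a+b)/2$ to get

$$\Gamma^+\le(\theta\theta')^{\eta/2}\,\frac{\bar\Gamma}2\,\mathbb E\big[\alpha^{1-\eta}+\beta^{1-3\eta}\nu^\eta\nu'^{\,\eta}\big].$$

Apply the weighted arithmetic-geometric mean inequality, giving weight $2\eta$ to $\sqrt\alpha$ and to $\sqrt\beta$:

$$\alpha^{1-\eta}\le(1-\eta)\alpha+\eta-\eta(\sqrt\alpha-1)^2,$$

$$\beta^{1-3\eta}\nu^\eta\nu'^{\,\eta}\le(1-3\eta)\beta+\eta\nu+\eta\nu'+\eta-\eta(\sqrt\beta-1)^2.$$

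Thus $\Gamma^+\le(\theta\theta')^{\eta/2}(T-\eta\bar\Gamma X/2)$, which implies both claims. □

There are two sources of progress. The first is volume reduction.

**Lemma 4.3.** *There is an absolute constant $c_1>0$ for which the following holds. If $\langle\bar q,\bar z\rangle<0$, or if the block is stale and a survey is performed, then*

$$G\ge c_0\eta^2\bar\Gamma/(2m).$$

**Proof.** Suppose the inequality fails. Then $G<c_0\eta T/(2m)$ by (4.3), and Lemma 4.2 gives $\theta,\theta'\ge1-c_0/m$. Put $E=E_O(\bar z)$ and $E'=E_{I^*}(\bar q)$. By Lemma 3.2,

$$\bar z+\tfrac12E\subset O^+,\quad z/\nu\in\bar z+E,\qquad\bar q+\tfrac12E'\subset(I^+)^*,\quad q/\nu'\in\bar q+E'.$$

The first inclusion shows that no point of $\bar z+\frac12E$ was rejected. In particular $\bar z\in I^+$. The third inclusion then gives $|\langle u,\bar z\rangle|\le2\langle\bar q,\bar z\rangle$ for $u\in E'$. Hence $\langle\bar q,\bar z\rangle\ge0$, and the fourth inclusion gives $\langle q,\bar z\rangle\le3\nu'\langle\bar q,\bar z\rangle$.

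If a survey was performed, all its points were accepted, so it created a frame. For this frame, the second inclusion gives $N(z)\le2\nu N(\bar z)\le18m\nu$. By (4.1),

$$(\Gamma^+)^2\le Cm\,\nu\nu'\langle\bar q,\bar z\rangle.$$

On the other hand, $\Gamma^+\ge T/2\ge\frac\eta2\bar\Gamma\sqrt{\nu\nu'}$. Therefore $\langle\bar q,\bar z\rangle\ge c_1\eta^2\bar\Gamma^2/m$ with $c_1=1/(4C)$, and the block is not stale. □

The second source is movement. After Step 3, a strongly negative product $\langle q,z\rangle$ can occur only if the maximizer has moved far.

**Lemma 4.4.** *Suppose that three consecutive iterations reach Step 2, and let $G^+$ be the gain in the second. Then $\Delta=\max\{0,-\langle q,z\rangle\}$ satisfies*

$$\sqrt\Delta\le C\eta^{-3}m^{3/4}(G+G^+).$$

**Proof.** Let $r=\bar N(z-\bar z)$. Any point $\bar z+t\bar e$ with $t\ge r$ that was submitted in Step 3 was accepted. Indeed, a cut $a$ rejecting it would lie in $I^*$ and satisfy $\langle a,z\rangle\ge0$, so (3.4) would give

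$$\langle a,\bar z+t\bar e\rangle\ge(t-r)\langle a,\bar e\rangle\ge0.$$

The point with $t=\bar N(\bar z)$ is always accepted, again by (3.4). Hence $\bar z+t\bar e\in I^+$ for some $t\le2r+\bar N(\bar z)/m$. Since $q\in(I^+)^*$, another use of (3.4) gives

$$\Delta\le\langle q,\bar e\rangle\big(3r+\bar N(\bar z)/m\big).$$

Here $\langle q,\bar e\rangle=\mathbb E\beta\le2(1+X)$. By (4.2), $\bar N(\bar z)\le C\bar\Gamma^2$ and

$$r\le C\bar\Gamma^2\,\mathbb E|\alpha-1|\le C\bar\Gamma^2(2\sqrt X+X).$$

Using $X^{1/4}\le m^{3/4}X+m^{-1/4}$, we obtain

$$\sqrt\Delta\le C\bar\Gamma\big(X^{1/4}+X+m^{-1/2}\big)\le Cm^{3/4}\big(\bar\Gamma X+\bar\Gamma/m\big).$$

Lemma 4.2 gives $\bar\Gamma X\le2G/\eta$, and (4.3) gives $\bar\Gamma\le(G+\Gamma^+)/\eta$. If $\Delta>0$, then Lemma 4.3, applied to the second iteration, gives $\Gamma^+\le Cm\eta^{-2}G^+$. The claim follows. □

**Theorem 4.1.** *The frame method solves* (F) *in $O(\eta^{-6}m^{5/4}\sqrt n+\eta^{-3}m^2)$ rounds.*

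**Proof.** Both stopping rules are correct because $I_j\subset K_j\subset O_j$. Let $\Phi_\tau$ be the potential in iteration $\tau$. It is nonincreasing, and by Lemma 4.1 its logarithm decreases by $O(1/\eta)$ in total. Consider an iteration $\tau$ that is neither the first nor the last to reach Step 2.

If it performs a survey, then Lemma 4.3 and (4.3) give $\Phi_{\tau+1}\le(1-c\eta^2/m)\Phi_\tau$. There are therefore $O(m/\eta^3)$ such iterations.

Otherwise, the blocks that are not stale carry half of $\Phi_\tau$. By the Cauchy–Schwarz inequality,

$$\sum_{j\text{ not stale}}\langle\bar q_j,\bar z_j\rangle\ge\frac{c_1\eta^2\Phi_\tau^2}{4nm}.$$

The right side is at least $c\eta^2\delta^2\ge2\delta^7$, whereas the sum over all blocks is at most $\delta^7$. Thus the numbers $\Delta_j=\max\{0,-\langle\bar q_j,\bar z_j\rangle\}$ satisfy

$$\sum_j\sqrt{\Delta_j}\ge\Big(\sum_j\Delta_j\Big)^{1/2}\ge\frac{c\eta\Phi_\tau}{\sqrt{nm}}.$$

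Applying Lemma 4.4 to iterations $\tau-1,\tau,\tau+1$ and using (4.3), we get

$$\Phi_{\tau-1}-\Phi_{\tau+1}\ge\frac{c\eta^4}{m^{5/4}\sqrt n}\,\Phi_{\tau+1}.$$

There are therefore $O(\eta^{-5}m^{5/4}\sqrt n)$ iterations without a survey. Multiplying each count by the cost of an iteration proves the theorem. □

Together with Lemma 3.1 and Remark 3.1, this proves Theorem 2.1(a).

## 5. Comparison to arbitrary deterministic methods

We now prove Theorem 2.1(b). The hard instance hides a path through the blocks. Each block on the path holds the method up for a number of rounds proportional to $d$ before it reveals the next block.

### 5.1. The coupling term

Throughout, $d$ is large in terms of $L$. Let $\Lambda=C_L\ln d$ with $C_L$ sufficiently large, and put

$$s=\Big\lfloor\frac{d-1}3\Big\rfloor,\quad D=\Big\lfloor\frac s4\Big\rfloor,\quad r=\sqrt{\frac\Lambda d},\quad\rho=30r\sqrt\Lambda,\quad M_0=\Big\lfloor\frac{\sqrt d}{480\Lambda^{L+1}}\Big\rfloor,$$

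$$M=\min\{n,M_0\},\qquad B=\big\lfloor(n/M)^{1/(2L)}\big\rfloor,\qquad\ell=MB^L.$$

Then $\rho\le1$, $B\le d^{1/4}\le M_0$, $\ell B^L\le n$ and $\ell\ge2^{-L}\sqrt{nM}$. It is enough to show that $\ell D$ rounds do not suffice.

Let $\Sigma$ be an alphabet with $n^2d^2$ symbols. A *tuple* is a sequence of at most $L+2$ symbols.

**Lemma 5.1.** *Each tuple $\tau$ can be assigned a unit vector $\kappa(\tau)\in\mathbb R^s$ and a map $\chi_\tau$ from $\{0,\dots,B-1\}$ to itself, such that:*

*(i) for $\tau\ne\tau'$, we have $|\langle\kappa(\tau),\kappa(\tau')\rangle|\le r$, and $\chi_\tau,\chi_{\tau'}$ agree in at most $\Lambda$ places;*

*(ii) for each $a\in\mathbb R^s$, fewer than $s$ tuples satisfy $|\langle\kappa(\tau),a\rangle|>r\|a\|$.*

**Proof.** Choose all these objects independently and uniformly. We use the standard bound

$$\mathbb E\exp\langle a,e\rangle\le\exp\big(\|a\|^2/(2k)\big)\tag{5.1}$$

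for $e$ uniform on the unit sphere of a $k$-dimensional subspace. The number $P$ of tuples is $d^{O_L(1)}$, and a given pair violates (i) with probability at most $2e^{-r^2s/2}+1/\lceil\Lambda\rceil!$.

If (ii) fails, some signed sum of $s$ of the vectors has norm greater than $sr$. By (5.1) and a $\frac12$-net of the sphere, this has probability at most $(2P)^s5^se^{-s^2r^2/8}$. Since $r^2s\ge\Lambda/4$, the total failure probability is below one when $C_L$ is large. □

A *word* is a sequence $w=(w_0,\dots,w_\ell)$ of symbols, where $w_0$ is fixed once and for all. For a *time* $0\le i<\ell$ and a *level* $0\le h\le L$, put

$$[i]_h=B^h\lfloor i/B^h\rfloor,\qquad i_h=\lfloor i/B^h\rfloor\bmod B,\qquad\tau_{i,h}=(w_{[i]_L},\dots,w_{[i]_h}).$$

At time $i$, the *label* of $w$ is $\lambda_i=\tau_{i,0}$, and its *address* is

$$\big(\chi_{\tau_{i,h}}(i_{h-1})\big)_{h=1}^L.$$

We assign a different block to each of the $\ell B^L$ pairs of a time and an address. Thus a word visits one block at each time.

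Two words $w,w'$ have a *collision* at time $i$ if their addresses agree but their labels differ. They have a *split* at time $i$ if their labels agree and either $w_{i+1}\ne w'_{i+1}$ or $i=\ell-1$.

**Lemma 5.2.** *Any two words, equal or not, have at least one split. The number of their collisions is at most $2M_0\Lambda^L$ times the number of their splits.*

**Proof.** The labels agree at time $0$, and $\lambda_{i+1}$ is determined by $\lambda_i$ and $w_{i+1}$. So labels that agree continue to agree until a split occurs. This proves the first claim.

For a collision at time $i$, let its level $h$ be the largest one with $w_{[i]_h}\ne w'_{[i]_h}$. Let $J$ be the interval of times $i'$ with $[i']_{h+1}=[i]_{h+1}$, or the set of all times if $h=L$. The labels agree at the start of $J$ and differ at $i$, so $J$ contains a split.

The interval $J$ consists of at most $M_0$ consecutive intervals of length $B^h$. In any of these that contains a collision of level $h$, the two words have different tuples at all levels up to $h$. Choose the digits $i_{h-1},\dots,i_0$ of a collision in this order. By Lemma 5.1(i), there are at most $\Lambda$ choices for each digit. Hence $J$ contains at most $M_0\Lambda^h$ collisions of level $h$.

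A split lies in only one interval $J$ for each level, and $\sum_{h=0}^L\Lambda^h\le2\Lambda^L$. □

Write the price vector of a block as $(t,a,b,u)\in\mathbb R\times(\mathbb R^s)^3$, ignoring any remaining coordinates. A *route* of the word $w$ is a vector that equals

$$\big(1,\ \kappa(\lambda_i),\ \kappa(\lambda_i,w_{i+1}),\ u_i\big),\qquad\|u_i\|\le4\sqrt D,$$

in the block visited at time $i$, and vanishes in all unvisited blocks. Let $Y$ be the convex hull of all routes, and set

$$\mathcal A=\mathrm{Id},\qquad g(x)=\max_{y\in Y}\langle-y,x\rangle,\qquad R=2\sqrt{nd},\qquad\zeta=\frac1{40n^2d},\qquad\sigma=\frac\zeta{100}.$$

Then $Y\subset R\mathbb B$, and (D) is the problem $\min_{y\in Y}\varphi(y)$. Strong duality holds since $g$ is finite. All these data are fixed before the method starts.

### 5.2. The adversary

Each block keeps a growing list of linear functions $l_0=0,l_1,l_2,\dots$, called *pieces*. Define

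$$h_j(p)=\max_k\{l_k(p)-k\zeta\},\qquad\varphi_j(p)=\min_{p'}\Big\{h_j(p')+\frac{\|p-p'\|^2}{2\sigma}\Big\}.$$

Then $f_j=\varphi_j^*$ is $\sigma$-strongly convex. On receiving a query, the adversary first appends pieces, and then answers using the current $\varphi_j$.

The rounds are divided into phases $i=0,\dots,\ell-1$ of $D$ rounds each. At the start of phase $i$, the symbols $w_0,\dots,w_i$ have been fixed. The block that they determine for time $i$ is *active* during this phase. Put $a_i=\kappa(\lambda_i)$. The rules are as follows.

1. A query $(\hat t,\hat a,\hat b,\hat u)$ to a block that has not yet been active appends
$$5r\langle\xi,(a,b,u)\rangle-\rho t,\tag{5.2}$$
where $\xi$ is the unit vector along $(\hat a,\hat b,\hat u)$.

2. A query to the active block appends the two pieces
$$2(1+\rho)\langle a_i,a\rangle-\langle e,u\rangle-\rho t,\qquad 2r\langle\xi',b\rangle-\rho t.\tag{5.3}$$
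Here $\xi'$ is the unit vector along $\hat b$. The unit vector $e$ is orthogonal to the earlier vectors $e$ of this phase. It is also orthogonal to the parts $\hat u$ of all queries to the active block so far in this phase, including the present one.

3. At the end of a phase $i<\ell-1$, the adversary fixes $w_{i+1}$, sets $b_i=\kappa(\lambda_i,w_{i+1})$, and appends to the active block the *exit piece*
$$\mathcal E_i(t,a,b,u)=(1+\rho)\langle a_i,a\rangle-\langle b_i,b\rangle-\rho t.\tag{5.4}$$
This block receives no further pieces.

The unit vector along a zero vector is arbitrary. It remains to specify the symbols and the vectors $e$.

The symbol $w_{i+1}$ is chosen so that all queries made so far, in all blocks, satisfy

$$|\langle a_{i+1},\hat a\rangle|\le r\|\hat a\|,\qquad|\langle b_i,\hat b\rangle|\le r\|\hat b\|.\tag{5.5}$$

There are at most $n^2d$ queries, so Lemma 5.1(ii) excludes at most $2n^2ds<|\Sigma|$ symbols.

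The vectors $e_1,\dots,e_D$ of a phase are chosen so that the $u$-part $\xi_u$ of every vector $\xi$ used in (5.2) for the active block satisfies

$$|\langle\xi_u,e_k\rangle|\le r\ \text{ for all }k,\qquad\Big|\Big\langle\xi_u,\sum_ke_k\Big\rangle\Big|\le\sqrt\Lambda.\tag{5.6}$$

To see that this is possible, draw each $e_k$ uniformly from the unit sphere of the permitted subspace, whose dimension is at least $s/2$. There are at most $nd$ vectors $\xi_u$, and they are fixed before the phase begins. Applying (5.1) conditionally at each step bounds the probability that (5.6) fails by

$$nd\big(2De^{-r^2s/4}+2e^{-\Lambda}\big)<1.$$

Since the method is deterministic, the adversary can fix an outcome satisfying (5.6).

After the last phase we consider two instances. In the *open* instance, nothing more is appended. In the *blocked* instance, we append (5.4) to the last active block, with $b_{\ell-1}=0$.

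**Lemma 5.3.** *All answers are correct for both instances.*

**Proof.** We first show that, at any query point, no later piece exceeds the maximum of the pieces present when that query was answered.

Consider a query under rule 1, and put $Q=\|(\hat a,\hat b,\hat u)\|$. Its own piece has value $5rQ-\rho\hat t$ there. Later pieces (5.2) are no larger. Neither are the pieces (5.3) and (5.4), by (5.5) and (5.6).

For a query under rule 2, its own pieces have values

$$2(1+\rho)\langle a_i,\hat a\rangle-\rho\hat t\qquad\text{and}\qquad2r\|\hat b\|-\rho\hat t.$$

Later pieces of the first kind in (5.3) take the first value, by orthogonality. Later pieces of the second kind take at most the second value. By (5.5), the exit piece is at most the average of the two. Queries after the exit piece have no later pieces.

Consequently, once the offsets $k\zeta$ are subtracted, every later piece lies at least $\zeta$ below the current $h_j$ at the query point. All pieces are $5$-Lipschitz, so $h_j$ never changes within distance $6\sigma$ of that point. The minimizer defining $\varphi_j$ lies within distance $5\sigma$, and by convexity it remains the minimizer. Thus the value and gradient of $\varphi_j$ do not change. □

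**Lemma 5.4.** *In the open instance $x^*=0$. In the blocked instance $\|x^*\|\ge1/(8R)$.*

**Proof.** In both instances, $\varphi_j\ge0=\varphi_j(0)$. Complete the adversary's word $w$ with any symbol $w_\ell$, and take its route with $u_i=4\sum_ke_k$, using the vectors of phase $i$.

On this route, (5.6) bounds the pieces (5.2) in visited blocks by $5r(2+4\sqrt\Lambda)-\rho\le0$. The pieces (5.3) are at most $2(1+\rho)-4-\rho\le0$ and $2r-\rho\le0$. The exit pieces with $i<\ell-1$ vanish. In the open instance, therefore, $\min_Y\varphi=0$ is the global minimum of $\varphi$, and $x^*=\nabla\varphi(y^*)=0$.

In the blocked instance, let $\mathcal E(y)$ be the sum of the $\ell$ exit pieces, each evaluated in its own block. Take a route of any word $w'$. By Lemma 5.1(i), the term for time $i$ is

- at least $1-r\ge1/2$ at a split of $w$ and $w'$;
- at least $-3r-\rho\ge-2\rho$ at a collision;
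- zero otherwise.

Since $2\rho\cdot2M_0\Lambda^L\le1/4$, Lemma 5.2 gives $\mathcal E\ge1/4$ on every route, and hence on $Y$.

Each block has at most $4nd$ pieces, and $\varphi_j\ge h_j-13\sigma$. It follows that $\varphi\ge1/4-5n^2d\zeta=1/8$ on $Y$. By convexity,

$$\tfrac18\le\varphi(y^*)-\varphi(0)\le\langle x^*,y^*\rangle\le R\|x^*\|.\qquad\square$$

**Proof of Theorem 2.1(b).** By Lemma 5.3, a method that uses at most $\ell D$ rounds returns the same point for both instances. By Lemma 5.4, its error is at least $1/(16R)$ on one of them. This exceeds $\varepsilon R/\sigma$, because

$$\frac\sigma{16R^2}=\frac1{256000\,n^3d^2}>\varepsilon.$$

Therefore $\mathcal N(n,d,\varepsilon)>\ell D\ge c\,2^{-L}d\sqrt{n\min\{n,M_0\}}$, which is the stated bound. □

**Remark 5.1.** For $\sqrt d<n<d^{3/2}$, the two bounds of Theorem 2.1 differ by a factor of at most $d^{1/4}$, apart from logarithms. The gap comes from the $d^2$ rounds spent on surveys, and we do not know whether this term can be removed. The lower bound does not cover randomized methods, and the upper bound does not cover methods restricted to common prices $p=\mathcal A^Ty$.
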